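# Backward kernels and maximum likelihood in hypergraphical models without junction trees

Claude

*Autonomous unpublished manuscript*

## Abstract

In a junction-tree model the backward kernel, from which confidence transducers compute their p-values, is known to equal the maximum likelihood estimate. In this paper we drop the junction tree and bound the difference. Consider any hypergraphical model with $r$ clusters and finite frames, and any data-generating distribution that agrees with it. We show that the expected Kullback–Leibler divergence $d_n$ between the backward kernel and the maximum likelihood estimate after $n$ examples never exceeds $r$, and that $\sum_n d_n/n$ is bounded by a constant depending only on $r$. Neither bound involves the number of variables, the sizes of their frames or the distribution. As a consequence, transducers based on maximum likelihood are approximately well-calibrated in all but a bounded expected number of dyadic periods, however sparse the tables. For worst-case data the divergence is unbounded already for $r=3$.

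## 1 Introduction

Hypergraphical models appear in (Vovk, 2004) as on-line compression models that summarize the data by a collection of marginal tables. Their randomised confidence transducers are exactly valid, but running one requires the backward kernel, which is a ratio of two numbers of data sequences with prescribed tables. Vovk computed this ratio for junction-tree models and observed that it is the maximum likelihood estimate. Without a junction tree the two differ (Mano, 2025), and it is NP-complete even to decide whether a data sequence with prescribed tables exists (Irving and Jerrum, 1994). They become close when the model is fixed and the number of examples tends to infinity, but this says nothing about the long period during which the tables are almost empty.

We ask how large the difference can be, and for how long it can last, when only the number of clusters is fixed. In §2 we give the definitions. In §3 we state the two main results (proved in Appendices A and B): for data that agree with the model, the expected divergence is bounded at every trial, and so is its total over logarithmic time. We then deduce a calibration property of transducers that use maximum likelihood in place of the backward kernel. In §4 we consider three-way tables, which illustrate the results and show their limits. Earlier work, including the sources of several ideas in the proofs, is discussed in Appendix C.

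## 2 Hypergraphical models and maximum likelihood

Let $V$ be a finite set of *variables*, each with a finite set of values, its *frame*. Let $E_1,\dots,E_r$ be subsets of $V$, called *clusters*, that cover $V$. An *example* assigns a value to each variable, and $\mathbf Z$ is the set of all examples. The *summary* $\sigma_n$ of $z_1,\dots,z_n$ consists of $r$ tables; the $j$th records how many times each configuration on $E_j$ occurs. We call $n$ the *size* of the summary.

Write $N(\sigma)$ for the number of data sequences with tables $\sigma$, and $\sigma\downarrow z$ for the result of subtracting 1 from the $r$ entries of $\sigma$ that correspond to $z$. The *backward kernel* is determined by the distribution of the last example in a uniformly chosen sequence with summary $\sigma$:
$$b_\sigma(z):=\frac{N(\sigma\downarrow z)}{N(\sigma)}.$$

A distribution $P$ in $\mathbf Z^\infty$ *agrees* with the model if, for every $n$, the probability of $z_1,\dots,z_n$ depends only on its summary. (For these models this is equivalent to Vovk's definition.) Let $\mathcal M$ be the set of distributions $Q$ in $\mathbf Z$ such that $Q^\infty$ agrees with the model. It contains all distributions of the form $\prod_j f_j(z|_{E_j})$.

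We write $H$ for entropy and $\mathrm{KL}$ for Kullback–Leibler divergence, both with natural logarithms. For a summary $\sigma$ of size $n$, let $\mathcal Q(\sigma)$ be the polytope of distributions in $\mathbf Z$ whose marginals on the clusters are $\sigma/n$. It contains the empirical distribution of each sequence with summary $\sigma$, and hence their average $b_\sigma$. The *maximum likelihood estimate* $\hat Q_\sigma$ is the element of $\mathcal Q(\sigma)$ of largest entropy (cf. Lauritzen 1996, Theorem 4.8). It is the solution of a convex programme with at most $n^r$ unknowns, since it vanishes at every example that falls in an empty cell of some table.

The following facts are standard.

**Lemma 1**

*(a) If $Q\in\mathcal M$, then $\sum_z q(z)\ln Q(z)\in[-\infty,0]$ is the same for all $q\in\mathcal Q(\sigma)$.*

*(b) If $q\in\mathcal Q(\sigma)$, then $\mathrm{KL}(q\,\|\,\hat Q_\sigma)=H(\hat Q_\sigma)-H(q)$.*

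*(c) Every $P$ that agrees with the model is a mixture of distributions $Q^\infty$ with $Q\in\mathcal M$.*

**Proof** (a) Any two rational points of $\mathcal Q(\sigma)$ are the empirical distributions of two sequences with a common summary, so they give the same value. The vertices of $\mathcal Q(\sigma)$ are rational.

(b) Since $-t\ln t$ has infinite slope at 0, the support of $\hat Q_\sigma$ contains that of $q$. The derivative of $H$ at $\hat Q_\sigma$ in the direction $q-\hat Q_\sigma$ therefore vanishes, which is the claim.

(c) By de Finetti's theorem, $P=\int Q^\infty\,\lambda(dQ)$ for some $\lambda$. If $u,v\in\mathbf Z^n$ have the same summary, so do the concatenations $uu$, $uv$ and $vv$. Hence $\int(Q^n(u)-Q^n(v))^2\lambda(dQ)=0$. There are countably many such pairs. ∎

By (a) and Gibbs' inequality, for $Q\in\mathcal M$ and any sequence with summary $\sigma$,
$$\prod_{i=1}^nQ(z_i)\le e^{-nH(\hat Q_\sigma)}. \tag{1}$$
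The quantities we study are
$$D(\sigma):=\mathrm{KL}(b_\sigma\,\|\,\hat Q_\sigma)=H(\hat Q_\sigma)-H(b_\sigma),\qquad d_n:=\mathbb E\,D(\sigma_n).$$
In a junction-tree model they are zero.

## 3 Main results and maximum likelihood transducers

Each term of a uniformly chosen sequence with summary $\sigma$ has distribution $b_\sigma$. Subadditivity of entropy gives $\ln N(\sigma)\le nH(b_\sigma)$, and so
$$1\le e^{nD(\sigma)}\le\frac{e^{nH(\hat Q_\sigma)}}{N(\sigma)}. \tag{2}$$

**Theorem 1** *In any hypergraphical model with $r$ clusters, under any distribution that agrees with it, and for any $n$,*
$$\mathbb E\,\frac{e^{nH(\hat Q_{\sigma_n})}}{N(\sigma_n)}\le\left(\frac{n^n}{n!}\right)^r. \tag{3}$$
*In particular, $d_n\le r$ and $\mathbb P\{D(\sigma_n)>r+t\}\le e^{-nt}$ for all $t>0$.*

Thus maximum entropy counts the data sequences with the observed tables to within a factor $e^{(r+t)n}$, except with probability $e^{-nt}$. The constant in (3) is the best possible. It is approached by $r$ disjoint one-variable clusters with uniform examples and large frames, where typically $N(\sigma_n)=(n!)^r$ and $H(\hat Q_{\sigma_n})=r\ln n$.

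We will see in §4 that $d_n$ can be of order $r$ at arbitrarily late trials. The next theorem says that it cannot stay large for long.

**Theorem 2** *For each $r$ there is a constant $C(r)$ such that, in any hypergraphical model with $r$ clusters and under any distribution that agrees with it,*
$$\sum_{n=1}^\infty\frac{d_n}{n}\le C(r)\qquad\text{and}\qquad\sum_{l=0}^\infty\ \max_{2^l\le n<2^{l+1}}d_n^2\le C(r).$$

So $d_n\le\eta$ outside at most $C(r)/\eta^2$ of the *dyadic periods* $2^l\le n<2^{l+1}$. Where the exceptional periods lie depends on the model and the distribution, but the bound on their number does not.

Let $A_n(\sigma,z)$ be any real-valued strangeness measure, and let $\theta_1,\theta_2,\dots$ be independent of each other and of the data, with the uniform distribution $U$ in $[0,1]$. The *maximum likelihood transducer* outputs
$$p_n:=\hat Q_{\sigma_n}\{z:A_n(\sigma_n,z)>A_n(\sigma_n,z_n)\}+\theta_n\hat Q_{\sigma_n}\{z:A_n(\sigma_n,z)=A_n(\sigma_n,z_n)\}.$$
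With $b_{\sigma_n}$ in place of $\hat Q_{\sigma_n}$ this would be a randomised confidence transducer. The associated region predictor errs at significance level $\delta$ when $p_n\le\delta$. Let $\mathrm{Err}_l(\delta)$ be the fraction of errors among the trials $2^l\le n<2^{l+1}$.

**Corollary 1** *Under the assumptions of Theorem 2, for any finite set $T$ of trials, the divergence of the distribution of $(p_n)_{n\in T}$ from $U^T$ is at most $\sum_{n\in T}d_n$. Moreover,*
$$\sum_{l=0}^\infty\mathbb E\sup_{\delta\in[0,1]}\bigl(\mathrm{Err}_l(\delta)-\delta\bigr)^2\le2C(r)+2\ln3 .$$

**Proof** We reverse time, as in (Vovk, 2004). Condition on $\sigma_n$ and on $z_i,\theta_i$ for all $i>n$. This fixes the later p-values and leaves $(z_n,\theta_n)$ with distribution $b_{\sigma_n}\times U$. Under $\hat Q_{\sigma_n}\times U$ the value $p_n$ would be uniform, so its conditional distribution has divergence at most $D(\sigma_n)$ from $U$. Convexity of the divergence and the chain rule give the first claim.

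Let $T$ be the $l$th dyadic period and $X:=2^l\sup_\delta(\mathrm{Err}_l(\delta)-\delta)^2$. Under $U^T$ the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) bounds the probability of $X>t$ by $2e^{-2t}$, so the mean of $e^X$ is at most 3. The variational formula for divergence now gives $\mathbb EX\le\sum_{n\in T}d_n+\ln3$. Divide by $2^l$ and sum over $l$. ∎

**Remark** The corollary concerns absolute deviations of error frequencies. It does not give exact validity, relative accuracy at very small significance levels, or bounds on the size of prediction regions. Our proof yields $C(r)\le(2r)^{O(r)}$, and we do not know the right order of $C(r)$.

## 4 Three-way model

The simplest model without a junction tree has three variables, with the three pairs as clusters. We call it the *three-way model*.

**Proposition 1** *In the three-way model with frames of size $k$, let the examples be independent and uniform, and let $n=\lceil k^\alpha\rceil$, where $\alpha>0$ and $\alpha\notin\{1,3/2,2\}$. Then $d_n\to0$ as $k\to\infty$.*

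This is proved at the end of Appendix B. For $\alpha<2$ the support of $\hat Q_{\sigma_n}$ has true probability at most $n/k^2\to0$. The agreement between the two distributions is therefore not explained by their both being close to the true one.

**Proposition 2** *There is $c_0>0$ such that for all $r\ge3$ and $k\ge5$ some model with $r$ clusters and independent uniform examples has $d_n\ge c_0r$ for all $k\le n\le2k$.*

Hence the dependence on $r$ in the bound $d_n\le r$ is of the right order, and the weights $1/n$ in Theorem 2 cannot be multiplied by any sequence tending to infinity.

**Proof** In the binary three-way model let $\sigma$ be the summary of $000,000,011,101,110$. The elements of $\mathcal Q(\sigma)$ give mass $(2-t)/5$ to $000$, mass $(1-t)/5$ to each of $011,101,110$, and mass $t/5$ to each other example, where $t\in[0,1]$. There are 60 sequences with $t=0$ and 120 with $t=1$, so $b_\sigma$ has $t=2/3$. This value does not solve the maximum entropy equation $(2-t)(1-t)^3=t^4$. So $d^*:=d_5$ is positive for uniform examples.

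Now add to all three clusters a fourth variable with $k$ values. Then $D(\sigma)$ is the average of the divergences in the $k$ slices, weighted by their sizes. Considering only slices of size 5,
$$d_n\ge d^*\binom{n-1}{4}k^{-4}\left(1-\frac1k\right)^{n-5},$$
which is bounded away from zero for $5\le k\le n\le2k$. Finally take $\lfloor r/3\rfloor$ copies of this model on disjoint sets of variables, adding isolated one-variable clusters if necessary. Both $b_\sigma$ and $\hat Q_\sigma$ factorize over the components, so the divergences add. ∎

The next proposition shows that an assumption on the data cannot be avoided.

**Proposition 3** *There are summaries $\sigma$ in three-way models, of sizes $n\to\infty$, with $D(\sigma)\ge c_1\ln n$ for an absolute constant $c_1>0$.*

**Proof** Vlach (1986) gave integer tables $\rho$ for a three-way model that are the marginals of a non-negative real array but have $N(\rho)=0$. By inclusion–exclusion, $\rho$ is also the collection of marginals of a signed integer array, so adding finitely many examples turns it into a summary. Adding them one at a time and stopping just before this happens, we may assume that $N(\rho)=0$ while $\rho+y$ is a summary for a single example $y$. Let $s$ be its size.

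Take a Latin square of order $k$, viewed as $k^2$ examples $y_1,\dots,y_{k^2}$ that cover each cell of three $k\times k$ tables once. For each $i$ make a copy of $\rho+y$ in which the three values of $y$ are renamed to those of $y_i$ and all other values are replaced by new ones, private to this copy. Let $\sigma$ be the sum of the copies; its size is $n=sk^2$.

Consider any sequence with summary $\sigma$. Its examples containing a private value of copy $i$ use only cells of that copy, and they exhaust all the cells of that copy that involve private values. What remains of the copy is $uy_i$ for some integer $u\ge0$. If $u\ge1$, these examples together with $u-1$ repetitions of $y_i$ would generate a copy of $\rho$, which is impossible. So every example of the sequence lies within one copy, and $H(b_\sigma)\le2\ln k+O(1)$.

On the other hand, $\mathcal Q(\sigma)$ contains the following mixture. With weight $1-1/s$ take the average of the normalized real arrays realizing the copies of $\rho$; these have disjoint supports. With weight $1/s$ take the uniform distribution on the $k^3$ examples with no private values. By concavity, $H(\hat Q_\sigma)\ge(2+1/s)\ln k$. ∎

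## A Appendix: Proof of Theorem 1

The idea is to use one cycle of iterative proportional fitting as a code for the summary: each table is encoded with the distribution fitted to the previous tables.

By Lemma 1(c) we may assume $P=Q^\infty$ with $Q\in\mathcal M$. Let $\sigma=(\tau_1,\dots,\tau_r)$ be a summary of positive probability, and let $z_1,\dots,z_n$ be a sequence with this summary. Put $q_0:=Q$. For $j=1,\dots,r$ let $\bar q_j$ be the marginal of $q_{j-1}$ on $E_j$, and put
$$q_j(z):=q_{j-1}(z)\,\frac{\tau_j(z|_{E_j})}{n\,\bar q_j(z|_{E_j})},$$
where the fraction is 0 if its numerator is 0. By induction, $q_j(z_i)>0$ for all $i$. Hence $\bar q_j$ is positive wherever $\tau_j$ is, and $q_j$ is a probability distribution. It depends only on $\tau_1,\dots,\tau_j$. It belongs to $\mathcal M$, being the product of $Q$ and functions of configurations on clusters.

Let $K_j$ be the multinomial probability of the table $\tau_j$ under $\bar q_j$. With $a$ ranging over the configurations on $E_j$ and $0^0:=1$,
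$$K_j=n!\prod_a\frac{\bar q_j(a)^{\tau_j(a)}}{\tau_j(a)!}=\frac{n!}{n^n}\prod_a\frac{\tau_j(a)^{\tau_j(a)}}{\tau_j(a)!}\prod_{i=1}^n\frac{q_{j-1}(z_i)}{q_j(z_i)}\ge\frac{n!}{n^n}\prod_{i=1}^n\frac{q_{j-1}(z_i)}{q_j(z_i)}.$$
Multiply over $j$, apply (1) to $q_r$, and use $\mathbb P\{\sigma_n=\sigma\}=N(\sigma)\prod_iQ(z_i)$:
$$K_1\cdots K_r\ge\left(\frac{n!}{n^n}\right)^r\prod_{i=1}^n\frac{Q(z_i)}{q_r(z_i)}\ge\left(\frac{n!}{n^n}\right)^r\mathbb P\{\sigma_n=\sigma\}\,\frac{e^{nH(\hat Q_\sigma)}}{N(\sigma)}.$$
Since $\bar q_j$ depends only on $\tau_1,\dots,\tau_{j-1}$, summing the left-hand side over $\tau_r$, then $\tau_{r-1}$, and so on gives at most 1. This proves (3).

By (2) and $n^n/n!\le e^n$ we have $\mathbb Ee^{nD(\sigma_n)}\le e^{rn}$. The remaining claims follow from Jensen's and Markov's inequalities. ∎

## B Appendix: Proof of Theorem 2

Both sums in the theorem are convex in $P$, so we again assume $P=Q^\infty$ with $Q\in\mathcal M$. We consider only examples of positive probability, and expectations of functions of a single example are taken under $Q$. The letter $C$ stands for constants that depend only on $r$.

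Let $I_m$ be the mutual information between $z_m$ and $\sigma_m$, and put $a_m:=\mathbb E\,\mathrm{KL}(\hat Q_{\sigma_m}\|\,Q)$. Then
$$I_m=a_m+d_m,\qquad\sum_{m=1}^nI_m=H(\sigma_n),\qquad I_1\ge I_2\ge\cdots. \tag{4}$$
The first relation follows from $I_m=\mathbb E\,\mathrm{KL}(b_{\sigma_m}\|\,Q)$ and Lemma 1(a). The second holds because $H(\sigma_m\mid z_m)=H(\sigma_{m-1})$. For the third, $I_m$ is also the information in $\sigma_m$ about $z_1$, and adding an independent example cannot increase it.

We will bound $H(\sigma_n)$ from above and each $a_m$, $m\le n$, from below, in such a way that the main terms cancel in (4). Both bounds use a partition of the clusters that depends on the example. Intuitively, a block is a group of clusters whose configurations can be recognized from the tables as belonging to the same example.

### Rigid sets

For a non-empty $F\subseteq\{1,\dots,r\}$, let $z_F$ be the restriction of $z$ to $\bigcup_{j\in F}E_j$, and let $Q_F(z):=Q\{y:y_F=z_F\}$. Put
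$$\varepsilon_F(z):=\max_{G,G'\subseteq F,\ G\cap G'\ne\emptyset}\ \ln\frac{Q_G(z)\,Q_{G'}(z)}{Q_{G\cup G'}(z)\,Q_{G\cap G'}(z)}\ge0,\qquad\varepsilon:=\varepsilon_{\{1,\dots,r\}}.$$
Each ratio here has expectation at most 1. Indeed, the expectation is the sum of $Q_GQ_{G'}/Q_{G\cap G'}$ over the possible pairs $(z_G,z_{G'})$, and the pairs with a given value of $z_{G\cap G'}$ contribute at most the probability of that value. Hence $\mathbb Ee^{\varepsilon}\le4^r$.

Fix $n$ and define
$$h_z(F):=\ln\frac1{nQ_F(z)}-(2^{|F|}-1)\,\varepsilon_F(z).$$
This depends on $z$ only through $z_F$. The correction term vanishes for singletons, and it makes $h_z$ submodular on intersecting pairs: if $G$ and $G'$ intersect, neither contains the other, and $W=G\cup G'$, then
$$h_z(W)+h_z(G\cap G')-h_z(G)-h_z(G')\le\varepsilon_W\left[1-(2^{|W|}-1)+2(2^{|W|-1}-1)\right]=0.$$
Suppose disjoint sets $F_1,\dots,F_t$ all meet $G$ and their union $W$ contains $G$. Adding them to $G$ one at a time gives
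$$h_z(W)\le h_z(G)+\sum_{i=1}^t\bigl(h_z(F_i)-h_z(F_i\cap G)\bigr). \tag{5}$$

A *split* of a set $W\subseteq\{1,\dots,r\}$ is a partition $\Gamma$ of $W$ into at least two blocks. Put
$$\Delta_z(\Gamma):=\sum_{F\in\Gamma}h_z(F)-h_z(W),\qquad S(z):=\{j:nQ_{\{j\}}(z)<1\}.$$
A non-empty $W$ is *rigid* for $z$ if $W\subseteq S(z)$ and $\Delta_z(\Gamma)\ge0$ for all splits $\Gamma$ of $W$. Rigidity of $W$ depends only on $z_W$, and it is preserved when $n$ is decreased.

The *margin* $M_n(z)$ is the smallest of the numbers $|h_z(\{j\})|$ and $|\Delta_z(\Gamma)|$, over all $j$ and all splits of all sets. There are at most $C$ such numbers. Each is the absolute value of an affine function of $\ln n$ with slope at most $-1$.

For a vector $x$ we write $x(F):=\sum_{j\in F}x_j$.

**Lemma 2** *The maximal rigid sets for $z$ form a partition $\Pi(z)$ of $S(z)$. There is $x\in\mathbb R^{S(z)}$ such that $x(F)=h_z(F)$ for $F\in\Pi(z)$, and $x(F)\le h_z(F)-M_n(z)/r^2$ for all other non-empty $F\subseteq S(z)$.*

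**Proof** Write $h=h_z$ and $M=M_n(z)$. Among the partitions of $S(z)$ that minimize the sum of $h$ over the blocks, take one with the fewest blocks. Its blocks are rigid. If a rigid set met two or more blocks, (5) would allow us to merge them without increasing the sum. So every rigid set lies within a block, which proves the first claim.

Fix a block $F$ and put $f:=h-M/r$. Start from any $x\in\mathbb R^F$ with $x(G)\le f(G)$ for all non-empty $G\subseteq F$, and raise each coordinate in turn as far as these constraints allow. Then each $j\in F$ lies in a set whose constraint is tight. By submodularity the union of two intersecting tight sets is tight, so $F$ can be partitioned into $t$ tight sets. If $t\ge2$, rigidity and the definition of $M$ give
$$x(F)\ge h(F)+M-tM/r\ge f(F).$$
So $x(F)=f(F)$ in all cases. Now add $M/(r|F|)$ to each coordinate. This gives $x(F)=h(F)$, and $x(G)\le h(G)-M/r^2$ for all non-empty $G\subsetneq F$.

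Do this for every block, and suppose $G$ meets $t\ge2$ blocks $F_1,\dots,F_t$ with union $W$. Inequality (5) also holds for $h-x$, which vanishes at each $F_i$ and is non-negative at each $F_i\cap G$. Hence
$$h(G)-x(G)\ge h(W)-x(W)=-\Delta_z(\{F_1,\dots,F_t\}).$$
The right-hand side is non-negative by the minimality of the partition, so it is at least $M$. ∎

Put
$$R_F(z):=Q\{y:y_F=z_F,\ F\in\Pi(y)\},\qquad c:=\frac1{8r2^r}.$$
The next lemma compares $R_F$ with $Q_F$ for all $n$ at once.

**Lemma 3** *There is a function $\xi\ge r2^r\varepsilon$, not depending on $n$, such that $\mathbb Ee^{2c\xi}\le C$ and*
$$0\le\ln\frac1{nR_F(z)}-h_z(F)\le\frac{\xi(z)}r\qquad\text{for all }F\in\Pi(z).$$

**Proof** Let $\nu_F(z)$ be the least value of $n$ at which no proper superset of $F$ is rigid for $z$. Then $F\in\Pi(z)$ if and only if $F$ is rigid for $z$ and $\nu_F(z)\le n$. Define
$$\pi_F(z):=Q\{y:y_F=z_F,\ \nu_F(y)\le\nu_F(z)\}/Q_F(z).$$
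For $F\in\Pi(z)$ we have $\pi_F(z)Q_F(z)\le R_F(z)\le Q_F(z)$. So the required inequalities hold with
$$\xi:=r2^r\varepsilon+r\max_F\ln(1/\pi_F).$$
Each $\pi_F$ is a conditional p-value: $Q\{\pi_F\le t\}\le t$ for all $t\ge0$. Hence $\mathbb E\pi_F^{-1/2}\le2$. Since $e^{2c\xi}\le e^{\varepsilon/4}\max_F\pi_F^{-1/4}$, the Cauchy–Schwarz inequality completes the proof. ∎

The main terms of our two bounds, and the error term, are
$$\Phi:=\mathbb E\sum_{F\in\Pi(z)}\ln\frac1{nR_F(z)},\qquad\kappa:=\mathbb E|\Pi(z)|\le r,\qquad\gamma_n:=\mathbb E\exp\left(2c\xi-\frac{cM_n}{r^2}\right).$$
For each $z$, the margin $M_n(z)$ is at least the distance from $\ln n$ to a set of at most $C$ points not depending on $n$. Summing geometric series for each $z$ and then applying Lemma 3, we obtain
$$\sum_{l=0}^\infty\ \max_{2^l\le n<2^{l+1}}\gamma_n\le C. \tag{6}$$

### The two bounds

**Lemma 4** $H(\sigma_n)\le n(\Phi+\kappa+2r\gamma_n)$.

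**Proof** The summary is determined by counts of two kinds:

- for each $F$ and each value $a$ of $z_F$, the number of $i\le n$ with $(z_i)_F=a$ and $F\in\Pi(z_i)$;
- for each $j$, those entries of the $j$th table whose means are at least 1.

A non-negative integer random variable with mean $\lambda$ has entropy at most $(1+\lambda)\ln(1+\lambda)-\lambda\ln\lambda$, that of the geometric distribution. This is at most $\lambda(\ln(1/\lambda)+1+\lambda)$, and for $\lambda\ge1$ it is at most $2\sqrt\lambda$. Using the first bound for the first kind of counts and the second bound for the second kind,
$$\frac{H(\sigma_n)}n\le\Phi+\kappa+\mathbb E\left[\sum_{F\in\Pi(z)}nR_F(z)+\sum_{j\notin S(z)}\frac2{\sqrt{nQ_{\{j\}}(z)}}\right].$$
The bracket has at most $r$ terms. Since $R_F\le Q_{\{j\}}$ for $j\in F$, each term is at most $2e^{-M_n(z)/2}$. ∎

**Lemma 5** *For $1\le m\le n$,*
$$a_m\ge\Phi+\kappa\ln\frac nm-C\gamma_n\sqrt{\frac nm}.$$

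**Proof** The objects $h_z$, $S$, $\Pi$ and $R_F$ still refer to $n$. Put
$$\ell:=\ln\frac nm,\qquad\mu(z):=\frac{M_n(z)}{r^2}-\xi(z)-r\ell,\qquad\omega(z):=e^{-\max(\mu(z),0)}.$$
Call $z$ *good* if $\mu(z)>0$.

*Step 1: weights.* For each $z$ we define $w_z\in\mathbb R^{S(z)}$, starting from the vector $x$ of Lemma 2. If $z$ is not good, put $w_z:=x$. If $z$ is good, increase the coordinates in each $F\in\Pi(z)$ so that
$$w_z(F)=\ln\frac1{mR_F(z)}. \tag{7}$$
By Lemma 3 the total increase needed for (7) is at most $\xi(z)+r\ell$, whether or not $z$ is good. Therefore, for every non-empty $F\subseteq S(z)$,
$$e^{w_z(F)}\le\frac{\omega(z)}{nQ_F(z)}\qquad\text{unless $z$ is good and }F\in\Pi(z), \tag{8}$$
and
$$\mathbb E\,w_z(S(z))\ge\Phi+\kappa\ell-\mathbb E[(\xi+r\ell)\,\omega]. \tag{9}$$

*Step 2: a test function.* Given $z_1,\dots,z_m$, draw $Y$ from $\hat Q:=\hat Q_{\sigma_m}$. By Lemma 1(a), $Q(Y)>0$. For each $j$, draw $i_j$ uniformly from the indices $i\le m$ such that $z_i$ coincides with $Y$ on $E_j$. Since $\hat Q$ has the empirical marginals, each $i_j$ is uniform in $\{1,\dots,m\}$ given the data. Let $\Lambda$ be the partition of $S(Y)$ in which $j$ and $j'$ share a block when $i_j=i_{j'}$.

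For a split $\Gamma$ of $W$, put
$$\Delta^0_y(\Gamma):=\ln\frac{nQ_W(y)}{\prod_{F\in\Gamma}nQ_F(y)}.$$
This differs from $\Delta_y(\Gamma)$ by at most $r2^r\varepsilon(y)\le\xi(y)$. Let $g(y,\Lambda)$ be the largest of 0 and the numbers $\Delta^0_y(\Gamma)$, over all $\Gamma\subseteq\Lambda$ with $|\Gamma|\ge2$. Define
$$\phi:=\sum_{j\in S(Y)}w_{z_{i_j}}(\{j\})-g(Y,\Lambda).$$
The conditions $j\in S(Y)$ and $j\in S(z_{i_j})$ are equivalent, so the sum has expectation $\mathbb Ew_z(S(z))$. Since $a_m=\mathbb E\ln(\hat Q(Y)/Q(Y))$, Jensen's inequality gives
$$a_m\ge\mathbb E\,w_z(S(z))-\mathbb E\,g(Y,\Lambda)-\ln Z,\qquad Z:=\mathbb E\,\frac{Q(Y)e^\phi}{\hat Q(Y)}. \tag{10}$$

*Step 3: the penalty $g$.* Fix a split $\Gamma$ of $W$ and a value $a$ of $z_W$. If $\Gamma\subseteq\Lambda$ and $Y_W=a$, the blocks $F\in\Gamma$ carry distinct indices $i_F$ with $(z_{i_F})_F=a_F$. Given the data, any particular choice of these indices has probability at most $1/m$. Hence
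$$\mathbb P\{\Gamma\subseteq\Lambda,\ Y_W=a\}\le\frac1m\prod_{F\in\Gamma}mQ_F(a)\le\frac1n\prod_{F\in\Gamma}nQ_F(a)=Q_W(a)\,e^{-\Delta^0_a(\Gamma)}.$$
We have $\max(t,0)e^{-t}\le e^{-|t|/2}$ for all $t$, and $|\Delta_z^0(\Gamma)|\ge\max(\mu(z),0)$. Summing over $\Gamma$ and $a$ therefore gives
$$\mathbb E\,g(Y,\Lambda)\le C\,\mathbb E\sqrt\omega. \tag{11}$$

*Step 4: the normalizer $Z$.* Bound by 1 the probability of each admissible choice of $(i_j)_{j\in S(y)}$ given the data and $Y=y$, and group the choices by the partition they induce. Examples with distinct indices are independent, so
$$Z\le\sum_yQ(y)\sum_{\Lambda}e^{-g(y,\Lambda)}\prod_{F\in\Lambda}u_F(y),\qquad u_F(y):=m\sum_{z:\,z_F=y_F}Q(z)e^{w_z(F)},$$
where $\Lambda$ now ranges over the partitions of $S(y)$.

By (7), the good $z$ with $F\in\Pi(z)$ contribute at most 1 to $u_F(y)$, and there are none unless $F$ is rigid for $y$. By (8), the other $z$ contribute at most $v_F(y):=\mathbb E[\omega(z)\mid z_F=y_F]\le1$. Thus
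$$\prod_{F\in\Lambda}u_F(y)\le\mathbb I\{\text{all blocks of $\Lambda$ are rigid for }y\}+2^r\sum_{F\in\Lambda}v_F(y).$$
If all blocks of $\Lambda$ are rigid, then $\Lambda$ refines $\Pi(y)$. If moreover $\Lambda\ne\Pi(y)$, it contains a split $\Gamma$ of a rigid set. In that case $\Delta_y(\Gamma)\ge M_n(y)$, so $\Delta^0_y(\Gamma)\ge\mu(y)$ and $e^{-g(y,\Lambda)}\le\omega(y)$. Since $\mathbb Ev_F=\mathbb E\omega$, we obtain
$$Z\le1+C\,\mathbb E\omega. \tag{12}$$

*Step 5: collecting the errors.* By (9)–(12),
$$a_m\ge\Phi+\kappa\ell-C\,\mathbb E\bigl[(1+\xi+r\ell)\sqrt\omega\,\bigr].$$
Here $\sqrt\omega\le e^{-c\mu}$ and $1+\xi+r\ell\le c^{-1}e^{c(\xi+r\ell)}$. The error is therefore at most $C\gamma_ne^{2cr\ell}\le C\gamma_n\sqrt{n/m}$. ∎

### Proof of the theorem

For $m\le n$, let $\tilde d_m$ be $I_m$ minus the lower bound of Lemma 5. By (4), $\tilde d_m\ge d_m\ge0$. We have
$$\sum_{m=1}^n\ln\frac nm\ge n-1-\ln n,\qquad\sum_{m=1}^n\sqrt{\frac nm}\le2n.$$
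So (4) and Lemma 4 give
$$\frac1n\sum_{m=1}^nd_m\le\frac1n\sum_{m=1}^n\tilde d_m\le C\beta_n,\qquad\beta_n:=\gamma_n+\frac{1+\ln n}n. \tag{13}$$
The bound (6) remains true with $\beta_n$ in place of $\gamma_n$. Taking $n=2^l$ in (13),
$$\sum_{m=1}^\infty\frac{d_m}m\le2\sum_{l=0}^\infty2^{-l}\sum_{m\le2^l}d_m\le C.$$
This is the first claim.

For the second, monotonicity of $I_m$ gives $\tilde d_m\ge\tilde d_n-r\ln(n/m)$. Let $0<t\le1/2$. There are at least $tn$ integers $m$ with $(1-t)n<m\le n$, and for each of them $\ln(n/m)\le2t$. By (13),
$$d_n\le\tilde d_n\le C\beta_n/t+2rt.$$
Choose $t=\min(1/2,\sqrt{\beta_n})$. Since $\beta_n\le C$, this gives
$$d_n^2\le C\beta_n, \tag{14}$$
and the second claim follows from (6). ∎

### Proof of Proposition 1

For the uniform distribution $\varepsilon=0$ and each $\nu_F$ is constant, so $\xi=0$. The margin is the smallest of $|\ln(k/n)|$, $|\ln(k^2/n)|$ and $|\ln(k^3/n^2)|$, and it tends to infinity. Hence $\beta_n\to0$, and (14) applies. ∎

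## C Appendix: Earlier work

### Conditional inference in log-linear models

In statistical terms $b_\sigma$ is the minimum variance unbiased estimate of the cell probabilities in a hierarchical log-linear model. The difficulty of computing it, and the use of maximum likelihood instead, are discussed by Haberman (1974). Diaconis and Sturmfels (1998) sample from the conditional distribution by Markov chains.

The closest work is that of Mano (2025). He characterizes decomposable models by exact equality of the two estimates, and proposes sampling tables by running the backward recursion with $\hat Q_\sigma$ in place of $b_\sigma$. The transducer of §3 makes the same substitution. Mano justifies it by consistency in a fixed model. Theorems 1 and 2 are non-asymptotic and uniform over all models with $r$ clusters, including the sparse regime in which neither estimate is consistent.

### Counting by maximum entropy

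Approximating a count by the exponential of a maximum entropy is a well-established method; see Barvinok and Hartigan (2010) for multiway tables and Cuckler and Kahn (2009) for matchings. The lower bounds in that literature require regularity or density assumptions. For two-way tables one can instead use the van der Waerden bound $n!/n^n$ for permanents, as in (Duan et al., 2026). Inequality (3) is an averaged counterpart of that bound for arbitrary clusters, and Proposition 3 with (2) shows that the averaging is needed.

Iterative proportional fitting is due to Deming and Stephan (1940), and its information geometry, including Lemma 1(b), to Csiszár (1975). We do not know of an earlier use of it as a code for the tables.

### Reconstruction from projections

Bresler et al. (2025) found the thresholds for recovering a random hypergraph from its graph projection. Wang and Hu (2026) showed that the matching of several shuffled views is governed by the shared information studied by Chan et al. (2015). Two devices from this line of work appear in Appendix B: classifying candidate examples by the partition induced by the data points that supply their parts, and bounding the entropy of the projections by counting. Lemma 2 is a quantitative form of standard facts about the Dilworth truncation (Narayanan, 1991).

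Those results locate recovery thresholds. Theorem 2 needs the upper and lower bounds to match up to a summable additive error, with a partition that varies from example to example. It also needs the lower bound for the maximum likelihood estimate, which may charge examples that occur in no data sequence with the given summary. Lemmas 3 and 5 supply these two ingredients.
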